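# Half the Counting Bound: A Sharp Threshold for Identifying Typical Linear Constraints under Unknown Correlated Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal obeys $m$ unknown linear relations and is measured with noise whose covariance has $q$ unknown entries on a known support. Counting equations suggests that the relations can be identified up to $q=m(m+1)/2$. We prove that the limit is $q=m^2/4$ when the method must succeed for every signal covariance and every admissible noise covariance. The result is asymptotic in $m$ and concerns typical constraint subspaces under the uniform measure. It holds for every support with at most $m^{1-\gamma}$ free entries per row, where $\gamma>0$ is fixed.

If $q\le(1/4-\varepsilon)m^2$, one semidefinite program recovers the relations, their number and the noise covariance from the observation covariance, for all but a vanishing fraction of subspaces. It needs no initialization, works at any signal-to-noise ratio, allows singular noise, and is stable under sampling. If $q\ge(1/4+\varepsilon)m^2$, every family of subspaces of non-vanishing measure contains two members that can generate exactly the same Gaussian data. Hence no estimator, whatever its running time, has a better threshold.

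## 1 Introduction

Let $y=x+\epsilon\in\mathbb R^d$, where the signal satisfies $Ax=0$ for an unknown $A\in\mathbb R^{m\times d}$. We know which $q$ entries of the noise covariance $\Sigma_\epsilon$ may be nonzero, but not their values. The task is to find $m$, the row space of $A$, and $\Sigma_\epsilon$. Anonymous (2027) analyzes an alternating method for this task, GenEVD, in the range $q\le m(m+1)/2$. For diagonal noise this count goes back to Ledermann (1937). Four challenges stand between the count and a complete answer.

**Challenge 1: No starting point.** The guarantee for GenEVD assumes an initial value close to the true $\Sigma_\epsilon$. Its estimate of $m$ also needs a known noise bound below the weakest signal eigenvalue.

**Challenge 2: An arbitrary signal.** The relations belong to the system, whereas the signal covariance $\Sigma_x$ depends on how the system is operated. A guarantee should therefore cover every $\Sigma_x$. Generic identifiability (Bekker & ten Berge, 1997) covers almost every $\Sigma_x$. We show that this difference changes the threshold.

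**Challenge 3: Correlated errors.** For diagonal noise, minimum trace factor analysis (see Shapiro, 1982) needs no initialization. Saunderson et al. (2012) related its success to fitting an ellipsoid through the columns of $A$. For Gaussian columns, Saunderson et al. (2013) conjectured the threshold $m^2/4$. Bandeira & Maillard (2023) proved a version for approximate fits, and Koehler & Sohn (2026) prove sharp thresholds for exact fits. In that problem each column gives one independent constraint. With correlated errors, each column enters many constraints. Earlier guarantees for non-diagonal noise use incoherence conditions that force $m>d/2$ (Chandrasekaran et al., 2011; Saunderson et al., 2012).

**Challenge 4: A limit for all estimators.** The ellipsoid threshold describes one convex program. It leaves open whether another method can close the gap between $m^2/4$ and $m^2/2$.

**Table 1.** Guarantees in terms of $q$ and $m$. The last two rows concern typical subspaces and large $m$.

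| Result | Correlated noise | Signal covariance | Range | Method | Sharp against |
|---|---|---|---|---|---|
| Bekker & ten Berge | No | Almost every | $q<m(m+1)/2$ | None | Parameter count |
| GenEVD | Yes | Every, given a nearby start | Injective moment map | Local iteration | Moment equation |
| Ellipsoid fitting | No | Every | $q\le(\frac14-\varepsilon)m^2$ | Convex program | That program |
| This paper | Up to $m^{1-\gamma}$ entries per row | Every | $q\le(\frac14-\varepsilon)m^2$ | Convex program | All estimators |

### 1.1 One Gaussian Comparison Gives Both Sides

Represent the constraints by a Gaussian matrix $G$. We compare the moment map $X\mapsto GXG^{\mathsf T}$ with a Gaussian linear map, on matrices $X$ whose eigenvalues are all small relative to $\|X\|_F$. This comparison needs no independence between entries of the support.

Below the threshold, a covering argument handles the large eigenvalues of $X$. Above it, the comparison gives two subspaces on which one $X$ has approximately opposite signs. We then turn this approximate pair into an exact one.

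### 1.2 Contributions and Guarantees

Both results assume large $m$ and at most $m^{1-\gamma}$ free entries per row.

1. **Global recovery below $m^2/4$.** For most subspaces, a convex program recovers all three unknowns, simultaneously for all signal and noise covariances (Theorems 2 and 3). Exact recovery for diagonal supports corresponds to the known ellipsoid threshold. The correlated case is new.
2. **Impossibility above $m^2/4$.** No estimator has this property on more than a vanishing fraction of subspaces, even with infinitely many samples and known $m$ (Theorem 4). To our knowledge this is new even for diagonal noise.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The singular values are $s_1\ge s_2\ge\cdots$, and $\|\cdot\|_{(\ell)}=s_1+\dots+s_\ell$. The space $\mathbb S^m$ of symmetric matrices carries the Frobenius inner product, and $Y_-\succeq0$ is the negative part of $Y$. The Grassmannian $\mathcal G_{m,d}$ carries the uniform probability measure.

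## 2 Problem Formulation

**Observation model.** We observe $n$ independent copies of $y=x+\epsilon$, where $x$ and $\epsilon$ are centered and uncorrelated. Thus $\Sigma_y=\Sigma_x+\Sigma_\epsilon$. The sample covariance is $S_y$.

The support $\mathcal S$ is a set of $q$ unordered index pairs, diagonal pairs included. Let $\mathcal L$ be the space of symmetric matrices supported on $\mathcal S$. For $\mathcal C=\operatorname{row}(A)\in\mathcal G_{m,d}$, a *model over $\mathcal C$* is a pair
$$\Sigma_x\succeq0\ \text{ with }\operatorname{Null}(\Sigma_x)=\mathcal C,\qquad \Sigma_\epsilon\succeq0\ \text{ with }\Sigma_\epsilon\in\mathcal L .$$
Let $\sigma_{\mathcal C}^2$ be the smallest nonzero eigenvalue of $\Sigma_x$.

**Assumption 1 (Support).** If $\{i,j\}\in\mathcal S$, then $\{i,i\},\{j,j\}\in\mathcal S$. If $d_i$ is the number of free entries in row $i$, then $\Delta:=\max_i d_i\le m^{1-\gamma}$.

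The first condition only removes entries that positive semidefiniteness forces to vanish. Any number of coordinates may be noise-free.

**Assumption 2 (Tails, for sampling bounds only).** For all $v$, $\|\langle y,v\rangle\|_{\psi_2}\le K(v^{\mathsf T}\Sigma_yv)^{1/2}$.

**Identifiability.** Two distinct subspaces are *confusable* if they have models with the same $\Sigma_y$. With independent Gaussian signal and noise, these models generate the same data. A family of subspaces is *identifiable* if it contains no confusable pair. Equivalently, a single function of $\Sigma_y$ returns $\mathcal C$ for every model over every $\mathcal C$ in the family.

**Problem of interest.** How large can an identifiable family be, and can an efficient estimator attain that size?

**Lemma 1 (A witness of confusability).** *Suppose that $A,A'\in\mathbb R^{m\times d}$ and $X\in\mathcal L$ satisfy*
$$AXA^{\mathsf T}\succ0,\qquad A'XA'^{\mathsf T}\prec0,\qquad AXA'^{\mathsf T}=0. \tag{1}$$
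*Under Assumption 1, the two row spaces intersect trivially and have models with the same $\Sigma_y\succ0$.*

The proof is in Appendix A.

## 3 Recovery Has a Sharp Threshold

Fix $\varepsilon\in(0,1/4)$ and $\gamma,\delta\in(0,1)$. Below, $m_0$ depends only on these three numbers, and $d>m$ is arbitrary. The estimator is minimum trace factor analysis with a general support.

**Algorithm 1.** The inputs are $S_y$, $\mathcal S$ and a tolerance $\eta\ge0$.

1. Solve
$$\widehat\Sigma_\epsilon\in\arg\max\{\operatorname{tr}N:\ N\in\mathcal L,\ 0\preceq N\preceq S_y\}. \tag{2}$$
2. Let $\widehat{\mathcal C}$ be spanned by the eigenvectors of $S_y-\widehat\Sigma_\epsilon$ with eigenvalue at most $8\eta d\operatorname{tr}S_y$.
3. Return $\widehat\Sigma_\epsilon$, $\widehat{\mathcal C}$ and $\widehat m=\dim\widehat{\mathcal C}$.

### 3.1 A Convex Program Succeeds below the Threshold

**Theorem 2 (Typical subspaces).** *Let Assumption 1 hold, $m\ge m_0$ and $q\le(1/4-\varepsilon)m^2$. Outside a set of measure at most $\delta$, every $\mathcal C=\operatorname{row}(A)\in\mathcal G_{m,d}$ satisfies*
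$$X\in\mathcal L,\quad AXA^{\mathsf T}\succeq0\quad\Longrightarrow\quad\|X\|_F\le m^\gamma\operatorname{tr}X. \tag{3}$$

A positive semidefinite matrix has $\|X\|_F\le\operatorname{tr}X$. Theorem 2 says that, within $\mathcal L$, positivity on one random subspace gives almost the same bound. Appendix D contains the proof. Recovery is a direct consequence.

**Theorem 3 (End-to-end recovery).** *Let $\mathcal C$ satisfy (3), and take any model over $\mathcal C$.*

*(i) With input $\Sigma_y$ and $\eta=0$, Algorithm 1 returns exactly $\Sigma_\epsilon$, $\mathcal C$ and $m$.*

*(ii) Under Assumption 2, let $\eta=CK^2\sqrt{(d+\log(1/\alpha))/n}\le1/2$ for a suitable absolute constant $C$. With probability at least $1-\alpha$,*
$$\|\widehat\Sigma_\epsilon-\Sigma_\epsilon\|_F\le3\eta\,m^\gamma\operatorname{tr}\Sigma_\epsilon. \tag{4}$$
*If also $16\eta d\operatorname{tr}\Sigma_y<\sigma_{\mathcal C}^2$, then on the same event*
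$$\widehat m=m,\qquad\|P_{\widehat{\mathcal C}}-P_{\mathcal C}\|\le8\eta\,m^\gamma\operatorname{tr}\Sigma_y/\sigma_{\mathcal C}^2. \tag{5}$$

Here $P_{\mathcal C}$ is the orthogonal projector onto $\mathcal C$. The required sample size is polynomial in $d$ and $\operatorname{tr}\Sigma_y/\sigma_{\mathcal C}^2$. We have not optimized the polynomial.

### 3.2 Every Estimator Fails above the Threshold

**Theorem 4 (Impossibility).** *Let Assumption 1 hold, $m\ge m_0$ and $q\ge(1/4+\varepsilon)m^2$. Every Borel family in $\mathcal G_{m,d}$ of measure at least $\delta$ contains a confusable pair. The two subspaces can be chosen to intersect trivially, with common covariance $\Sigma_y\succ0$.*

Appendix E constructs a witness (1) inside the given family. Most of the support is used to obtain the two signs approximately. A small reserved part makes the signs exact. A final reserved part cancels the cross term.

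**Corollary 5 (Sharp threshold).** *Under Assumption 1, let $m\to\infty$. The supremum of the measures of identifiable Borel families tends to one if $q\le(1/4-\varepsilon)m^2$, and Algorithm 1 attains this limit. It tends to zero if $q\ge(1/4+\varepsilon)m^2$.*

### 3.3 What the Threshold Does and Does Not Say

Take diagonal noise with $(1/4+\varepsilon)m^2\le d<m(m+1)/2$. Almost every model is then identifiable (Bekker & ten Berge, 1997), and the moment map is injective for almost every $A$ (Anonymous, 2027, Theorem 4). Yet by Theorem 4 above, any guarantee for typical subspaces in this range needs extra information or a restriction on the covariances. A nearby starting point is one such piece of information. Moitra et al. (2016) found a related shift of threshold under adversarial changes in community detection.

Theorem 4 gives no lower bound on the signal-to-noise ratio of the confusable models. It therefore does not determine the threshold under a spectral noise cap.

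The degree condition in Theorem 2 is close to necessary. If row $i$ has more than $m$ free entries, some $v\ne0$ supported on them has $Av=0$. Then one of $\pm(e_iv^{\mathsf T}+ve_i^{\mathsf T})$ violates (3).

## 4 Conclusion

For typical constraint subspaces and supports of degree at most $m^{1-\gamma}$, identification over all signal and noise covariances has the asymptotic threshold $q=m^2/4$. One semidefinite program attains it. The optimal sample size, and the threshold under a prescribed signal-to-noise ratio, are not settled here.

## Appendix A. Proofs of Lemma 1 and Theorem 3

**Proof of Lemma 1.** The form $X$ is positive definite on $\mathcal C=\operatorname{row}(A)$ and negative definite on $\mathcal C'=\operatorname{row}(A')$, so these spaces intersect trivially. It is nondegenerate on their sum. Let $\mathcal W$ be the $X$-orthogonal complement of that sum.

On $\mathbb R^d=\mathcal C\oplus\mathcal C'\oplus\mathcal W$, the form is $X=P\oplus(-P')\oplus R$ with $P,P'\succ0$. For large $t$, define the quadratic forms
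$$\Sigma_x=0\oplus P'\oplus tI,\qquad\Sigma_x'=\Sigma_x+X=P\oplus0\oplus(tI+R).$$
They are positive semidefinite with kernels $\mathcal C$ and $\mathcal C'$.

Let $I_{\mathcal S}\in\mathcal L$ be the identity on the noisy coordinates. Put $\Sigma_\epsilon=tI_{\mathcal S}+X$ and $\Sigma_\epsilon'=tI_{\mathcal S}$. Both are admissible for large $t$, and the two sums agree. Their common value dominates $(\Sigma_x+\Sigma_x')/2\succ0$. ∎

**Proof of Theorem 3.** Apply covariance concentration to the whitened observations on the range of $\Sigma_y$ (Vershynin, 2018, §4.7). With probability at least $1-\alpha$,
$$(1-\eta)\Sigma_y\preceq S_y\preceq(1+\eta)\Sigma_y .$$
Part (i) is the case $\eta=0$ of the argument that follows.

The matrix $(1-\eta)\Sigma_\epsilon$ is feasible in (2). Hence $X=(1+\eta)\Sigma_\epsilon-\widehat\Sigma_\epsilon$ has trace at most $2\eta\operatorname{tr}\Sigma_\epsilon$. Also $AXA^{\mathsf T}\succeq0$, because $\widehat\Sigma_\epsilon\preceq(1+\eta)\Sigma_y$ and $A\Sigma_xA^{\mathsf T}=0$. Now (3) gives (4).

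It follows that
$$\|S_y-\widehat\Sigma_\epsilon-\Sigma_x\|\le e:=4\eta m^\gamma\operatorname{tr}\Sigma_y .$$
The cutoff in Algorithm 1 is at least $e$ and at most $12\eta d\operatorname{tr}\Sigma_y<\sigma_{\mathcal C}^2-e$. Weyl's inequality gives $\widehat m=m$. The Davis–Kahan theorem bounds the projector error by $2e/\sigma_{\mathcal C}^2$. ∎

## Appendix B. Gaussian Toolbox

Put $a=\gamma/8$, so that $\Delta\le m^{1-8a}$, and take $m$ large. The constants $c,C>0$ may depend on $\varepsilon,\gamma,\delta$. **The symbol $\lesssim$ hides a factor $C(\log m)^C$.** "With high probability" means with probability tending to one as $m\to\infty$, uniformly in $d$ and the support.

Let $G\in\mathbb R^{m\times d}$ have independent standard Gaussian entries. Its row space is uniform. For any $d\times d$ matrix $X$, define
$$Y(X)=GXG^{\mathsf T}-(\operatorname{tr}X)I_m .$$
We use six standard facts. In each, $g$ is a standard Gaussian vector.

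**(T1) Hanson–Wright** (Vershynin, 2018). Outside probability $2e^{-u}$, we have $|g^{\mathsf T}Qg-\operatorname{tr}Q|\le C(\sqrt u\|Q\|_F+u\|Q\|)$. Take $Q=M\otimes X$, with $M=I$, with $M$ in a net of the operator-norm ball, or with $M$ in a net of rank-one matrices. Each of the following then holds outside probability $2e^{-u}$:
$$|\operatorname{tr}Y(X)|\le C(\sqrt{um}\,\|X\|_F+u\|X\|)\qquad(u\ge1), \tag{6}$$
$$\|Y(X)\|_*\le C(\sqrt{um}\,\|X\|_F+u\|X\|)\qquad(u\ge m^2), \tag{7}$$
$$\|Y(X)\|\le C(\sqrt u\,\|X\|_F+u\|X\|)\qquad(u\ge m). \tag{8}$$

**(T2) Concentration.** A 1-Lipschitz function of $g$ exceeds its mean by $r$ with probability at most $e^{-r^2/2}$. For locally Lipschitz $f$ and $p\ge2$, we have $\|f-\mathbb Ef\|_{L^p}\le C\sqrt p\,\||\nabla f|\|_{L^p}$ (Pisier, 1986). Also $\mathbb E\|GB\|\le\|B\|_F+\sqrt m\|B\|$.

**(T3) Gaussian series** (Tropp, 2015). A centered jointly Gaussian $N_1\times N_2$ matrix $R$ satisfies
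$$(\mathbb E\|R\|)^2\le2\log(N_1+N_2)\max\{\|\mathbb ERR^{\mathsf T}\|,\|\mathbb ER^{\mathsf T}R\|\}.$$

**(T4) Dual Sudakov** (Pajor & Tomczak-Jaegermann, 1986). For any norm $\nu$, a Euclidean ball of radius $r$ is covered by at most $\exp(Cr^2(\mathbb E\nu(g))^2/\rho^2)$ balls of $\nu$-radius $\rho$.

**(T5) Gordon's inequality** (Gordon, 1985). Let $\Gamma$ be a standard Gaussian map between Euclidean spaces. Let $T$ be a compact set of unit vectors in its domain, $\mathcal M$ a compact subset of the unit ball of its target, and $h$ continuous. Then, with $g,g'$ standard Gaussian in the target and the domain,
$$\mathbb E\min_{x\in T}\max_{M\in\mathcal M}[\langle M,\Gamma x\rangle+h(M)]\ge\mathbb E\max_{M\in\mathcal M}[\langle M,g\rangle+h(M)]-\mathbb E\max_{x\in T}|\langle g',x\rangle|-1.$$

**(T6) Anderson's inequality** (Anderson, 1955). Increasing the covariance of a centered Gaussian cannot increase the probability of a symmetric convex set.

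Write $\Lambda=\operatorname{diag}(d_i)$. Then $\operatorname{tr}\Lambda\le2q$ and $\|\Lambda\|\le\Delta$. The natural orthonormal basis $(B_e)$ of $\mathcal L$ satisfies $\sum_eB_e^2\preceq\Lambda$.

**Lemma 6.** *(i) For any support with $q\le m^2$ and $\Delta\le m$, with high probability $\|Y(X)\|_F\lesssim m\|X\|_F$ for all $X\in\mathcal L$.*

*(ii) Fix a symmetric $X$ and $j\ge1$, and put $\ell=\min(j,m)$. Outside probability $Ce^{-cm\ell}$,*
$$\|Y(X)\|_{(\ell)}\ge c\,m\sqrt{j\ell}\,s_j(X).$$

**Proof.** (i) At most $2q$ coordinates are involved, so all logarithms in (T3) are $O(\log m)$. Let $G'$ be an independent copy of $G$, and put $U,V=(G\pm G')/\sqrt2$. Then $Y(X)=\mathbb E_{G'}[UXV^{\mathsf T}+VXU^{\mathsf T}]$. By Jensen's inequality, it suffices to bound the expected norm of the map $X\mapsto UXV^{\mathsf T}$ on $\mathcal L$.

Given $V$, its two variance parameters in (T3) are at most
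$$m\sup_{X\in\mathcal L,\ \|X\|_F=1}\|VX\|_F^2\qquad\text{and}\qquad\|V\Lambda^{1/2}\|^2 .$$
The map $X\mapsto VX$ has variance parameters at most $m$ and $\Delta$, so its expected norm is $\lesssim\sqrt m$. By (T2), $\mathbb E\|V\Lambda^{1/2}\|\le Cm$. The expected norm in question is thus $\lesssim m$. Apply Markov's inequality with one more logarithm.

(ii) A standard Gaussian $b\times b'$ matrix $H$ with $b\le b'$ has at least $cb$ singular values above $c\sqrt{b'}$, outside probability $2e^{-cbb'}$. Indeed, $\|H\|_F^2\le\|H\|\|H\|_*$ gives $\mathbb E\|H\|_*\ge cb\sqrt{b'}$. By (T2), outside that probability, $\|H\|_*\ge cb\sqrt{b'}$ and $\|H\|_F\le2\sqrt{bb'}$. Cauchy–Schwarz gives the claim.

Let $G_1,G_2$ be disjoint blocks of $\lfloor m/2\rfloor$ rows of $G$. Then $G_1XG_2^{\mathsf T}$ is a submatrix of $Y(X)$. Given $G_2$, its rows are independent Gaussians with covariance $G_2X^2G_2^{\mathsf T}$.

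Apply the claim to $G_2$ on the leading $j$ eigenvectors of $X^2$. The covariance then dominates $c\,s_j(X)^2\max(j,m)$ times a projector of rank between $c\ell$ and $\ell$. Now (T6) and the claim give the lower bound $c\,s_j(X)\,\ell\sqrt{m\max(j,m)}$, which is the stated quantity. ∎

## Appendix C. Comparison with a Gaussian Linear Map

We measure failure of positivity by
$$\psi(Y)=\max_{M\in\mathcal M}\langle M,-Y\rangle,\qquad\mathcal M=\{M\in\mathbb S^m:\ 0\preceq M\preceq4m^{-1/2}I,\ \|M\|_F\le1\}.$$
This function is convex, positively homogeneous, invariant under orthogonal conjugation, and 1-Lipschitz in Frobenius norm. Moreover,
$$\frac{\operatorname{tr}Y_-}{\sqrt m}\le\psi(Y)\le\sqrt m\,\|Y_-\|,\qquad|\psi(Y)-\psi(Y')|\le\frac{4\|Y-Y'\|_*}{\sqrt m}. \tag{9}$$

Let $W$ be standard Gaussian in $\mathbb S^m$. By symmetry, $\mathbb E\|W_-\|_F^2=m(m+1)/4$. With high probability $\|W\|\le1.5\sqrt m$, and so $W_-/\|W_-\|_F\in\mathcal M$. Therefore
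$$\mathbb E\psi(W)=(1/2+o(1))m. \tag{10}$$

Let $\Gamma:\mathbb S^d\to\mathbb S^m$ be a standard Gaussian map, and put $Z=\sqrt2\,\Gamma$. The processes $Y$ and $Z$ have the same covariance. The next proof uses the interpolation method of Chatterjee (2005), Nourdin et al. (2014) and Peccati & Turchi (2023).

**Lemma 7.** *Fix $b>0$ and $\theta\in(0,1)$. Let $T\subset\mathbb S^d$ be finite and nonempty, with $\log|T|\lesssim m^2$. Suppose that $\|X\|_F=1$ and $\|X\|\lesssim m^{-1/2-b}$ on $T$. For any fixed $H\in\mathbb S^m$, set $\Psi_Y=\min_{X\in T}\psi(H+Y(X))$, and define $\Psi_Z$ likewise. Then*
$$|\mathbb E\Psi_Y-\mathbb E\Psi_Z|\lesssim m^{1-b/2},\qquad\mathbb P(|\Psi_Y-\mathbb E\Psi_Y|\ge\theta m)\le e^{-c\theta^2m^2}.$$

**Proof.** Partition $\mathcal M$ into $\exp(Cm^2\log m)$ cells of Frobenius diameter at most $m^{-2}$. In cell $v$ choose a point $M_v$, and let $h_v$ be the supremum of $\langle M,-H\rangle$ on the cell. Put
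$$\xi_{X,v}=-\langle M_v,Y(X)\rangle,\qquad\zeta_{X,v}=-\langle M_v,Z(X)\rangle .$$
Replacing $\Psi_Y$ by $\min_X\max_v(h_v+\xi_{X,v})$ changes it by at most $m^{-2}\max_X\|Y(X)\|_F$. This has mean $o(1)$ by (7). The same holds for $Z$ by (T2).

Define
$$f(z)=-\frac1\beta\log\sum_X\Big(\sum_ve^{\beta(h_v+z_{X,v})}\Big)^{-1}.$$
It approximates the min–max with error $\lesssim m^2/\beta$. Its Hessian satisfies $\sum_{i,j}|\partial_{ij}f|\le4\beta$, since the soft minimum and the soft maximum each contribute at most $2\beta$.

For $i=(X,v)$, write $\xi_i=g^{\mathsf T}Q_ig-\operatorname{tr}Q_i$, where $g$ lists the entries of $G$ and $Q_i=-M_v\otimes X$. Gaussian integration by parts gives $\mathbb E[\xi_i\phi(g)]=\mathbb E\langle Q_ig,\nabla\phi(g)\rangle$. Also $\mathbb E\zeta_i\zeta_j=2\operatorname{tr}Q_iQ_j$. With $\xi$ and $\zeta$ independent,
$$\frac{d}{d\lambda}\mathbb Ef(\sqrt\lambda\,\xi+\sqrt{1-\lambda}\,\zeta)=\mathbb E\sum_{i,j}\partial_{ij}f\cdot(g^{\mathsf T}Q_iQ_jg-\operatorname{tr}Q_iQ_j).$$

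For $j=(X',v')$, the last bracket is $\operatorname{tr}(M_vM_{v'}Y(X'X))$. Its modulus is at most $16\|Y(X'X)\|_*/m$. We have $\|X'X\|_F\lesssim m^{-1/2-b}$ and $\|X'X\|\lesssim m^{-1-2b}$. By (7) and a union bound, the expected maximum of the bracket is $\lesssim m^{-b}$. The total error is $\lesssim m^2/\beta+\beta m^{-b}$. Take $\beta=m^{1+b/2}$.

For concentration, note that $|\nabla_G\Psi_Y|\le8m^{-1/2}\max_X\|GX\|_F$. Each $\|GX\|_F$ is $\|X\|$-Lipschitz with mean at most $\sqrt m$. For $p\le m^2$, the maximum therefore has $L^p$ norm at most
$$\sqrt m+C\sqrt{p+\log|T|}\,\max_X\|X\|\le2\sqrt m .$$
Apply (T2) and Markov's inequality with $p=c\theta^2m^2$. ∎

## Appendix D. Proof of Theorem 2

Only the noisy columns of $G$ enter $Y$ on $\mathcal L$. There are at most $m^2$ of them, and we discard the others. Outside probability $e^{-m^2/2}$ we have $\|G\|\le3m$, and hence $\|Y(E)\|_*\le m^3\|E\|_F$ for all $E$.

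A bounded subset of a space of dimension at most $m^2$ can thus be replaced, with negligible error, by an $m^{-10}$-net of log-cardinality $\lesssim m^2$. We call this a *fine net*.

**Lemma 8.** *Fix $H\in\mathbb S^m$ and a space $\mathcal V$ of symmetric matrices with $\dim\mathcal V\le(1/4-\varepsilon)m^2$. Outside probability $e^{-cm^2}$, every $F\in\mathcal V$ with $1/2\le\|F\|_F\le5$ and $\|F\|\le2m^{-1/2-a}$ satisfies*
$$\psi(H+Y(F))\ge\varepsilon m/4-4|\operatorname{tr}H|/\sqrt m .$$

**Proof.** Let $T$ be a fine net of the normalized matrices $F/\|F\|_F$. For any $H'\in\mathbb S^m$, (T5) gives
$$\mathbb E\min_{F\in T}\psi(H'+Z(F))\ge\mathbb E\psi(H'+\sqrt2W)-\sqrt2\,(\sqrt{\dim\mathcal V}+1).$$
The expectation on the right is convex in $H'$ and invariant under conjugation. It therefore does not increase when $H'$ is replaced by $(\operatorname{tr}H'/m)I$. By (9) and (10), the right side is at least $\varepsilon m-4|\operatorname{tr}H'|/\sqrt m$.

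Lemma 7 now gives, outside probability $e^{-cm^2}$,
$$\min_{F\in T}\psi(H'+Y(F))\ge3\varepsilon m/4-4|\operatorname{tr}H'|/\sqrt m .$$
Apply this to $H'=H/s$ for each $s$ in an $m^{-10}$-grid of $[1/2,5]$, and multiply by $s$. ∎

We next separate the large eigenvalues from the rest. This is a spectral analogue of the split into a sparse head and a light tail used by Koehler & Sohn (2026).

**Step 1: normalization.** Put $k=\lceil m^{1+4a}\rceil$ and $t=m^{-1/2-3a}$. Write $X=X^{\rm h}+X^{\rm t}$, where the head $X^{\rm h}$ keeps the $k$ eigenvalues of largest modulus, or all of them if there are fewer. Define
$$\mathcal B=\{X\in\mathcal L:\ \|X^{\rm h}\|_*\le1,\ \|X^{\rm t}\|_F\le t\}.$$
On $\mathcal B$ we have $\|X\|_F\le2$ and $\|X^{\rm t}\|\le1/k$. Every nonzero element of $\mathcal L$ has a positive multiple in $\mathcal B$ for which one of the two constraints is tight. We show that, with high probability, all such $X$ satisfy
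$$\lambda_{\min}(Y(X))\le-c\,m^{-3a}. \tag{11}$$
This proves (3), because $GXG^{\mathsf T}\succeq0$ implies $\operatorname{tr}X\ge-\lambda_{\min}(Y(X))$.

**Step 2: covering.** Let $X,X'\in\mathcal B$ and $E=X-X'$, with $\|E\|\le\rho$ and $\rho\ge t^2$. Pairing $E$ with the heads and the tails gives $\|E\|_F^2\le2\rho+2t\|E\|_F$. Hence $\|E\|_F\le4\sqrt\rho$.

By (T3), a standard Gaussian element of $\mathcal L$ has expected operator norm $\lesssim\sqrt\Delta$. By (T4), a subset of $\mathcal B$ of operator diameter $\rho$ therefore splits into pieces of diameter $\rho/2$, and the logarithm of their number is $\lesssim\Delta/\rho$.

Iterating gives nested partitions at the $O(\log m)$ scales $\rho=2^it^2\le4$. We choose representatives $\mathcal N_\rho\subset\mathcal B$, with the single representative $0$ at the coarsest scale. The representative $X_\rho$ of $X$ satisfies
$$\|X-X_\rho\|\le\rho,\qquad\|X-X_\rho\|_F\le4\sqrt\rho,\qquad\log|\mathcal N_\rho|\lesssim\Delta/\rho. \tag{12}$$
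Write $X_0$ for the representative at the finest scale $t^2$. There, $\log|\mathcal N_{t^2}|\lesssim m^{2-2a}$.

**Step 3: traces.** Apply (6) to the increments $X_\rho-X_{2\rho}$ with $u=\log|\mathcal N_\rho|+\log m$. Each contributes $\lesssim\sqrt{m\Delta}+\Delta$. Apply (6) also to the tails $X_0^{\rm t}$, which gives $\lesssim\sqrt{m\Delta}+\Delta/(kt^2)$. Summing over scales, with high probability every $X_0$ satisfies
$$|\operatorname{tr}Y(X_0)|+|\operatorname{tr}Y(X_0^{\rm h})|\lesssim m^{1-4a}. \tag{13}$$

**Step 4: the case $\|X^{\rm t}\|_F=t$.** Let $Q$ project onto the orthogonal complement of the $k$ leading eigenvectors of $X_0$. With $E=X-X_0$, write
$$X=X_0^{\rm h}+QXQ+R,\qquad R=E-QEQ .$$
Then $\|R\|\le2t^2$ and $\|R\|_F\le2\sqrt k\,t^2\le3tm^{-a}$. For each $X_0$, the matrix $R$ lies in a fixed space of dimension at most $q$. Use (7) and a union bound over $X_0$ and a fine net. With high probability, uniformly in $X$,
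$$\|Y(R)\|_*\lesssim t\,m^{3/2-a}. \tag{14}$$

Put $F=QXQ/t$. Since $X_0^{\rm h}$ has rank at most $k$, we have $\|X-X_0^{\rm h}\|_F\ge t$, and so $\|F\|_F\ge1/2$. By (12), $\|F\|_F\le5$ and $\|F\|\le(1/k+t^2)/t\le2m^{-1/2-a}$.

For fixed $X_0$, the matrix $H=Y(X_0^{\rm h})/t$ depends only on $G(I-Q)$. The matrices $Y(F)$ depend only on $GQ$, which is independent of it. So Lemma 8 applies conditionally, with $\mathcal V=Q\mathcal LQ$. Its failure probability permits a union bound over $X_0$.

Combining Lemma 8 with (9), (13) and (14) gives $\psi(Y(X))\ge\varepsilon mt/5$. By (9), this implies (11).

**Step 5: the case $\|X^{\rm h}\|_*=1$.** Some $j\le k$ has $s_j(X)\ge c/(j\log m)$. Put $\ell=\min(j,m)$, and choose a scale $\rho$ between $m^{-a}/(2j)$ and $m^{-a}/j$. Then $s_j(X_\rho)\ge c/(j\log m)$, and
$$\log|\mathcal N_\rho|\lesssim m^{1-3a}\ell .$$
Lemma 6(ii) thus holds simultaneously for all such $j$ and $X_\rho$, with high probability. It gives
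$$\|Y(X_\rho)\|_{(\ell)}\ge c\,m\sqrt{\ell/j}\,/\log m .$$
By Lemma 6(i) and (12),
$$\|Y(X-X_\rho)\|_{(\ell)}\le\sqrt\ell\,\|Y(X-X_\rho)\|_F\lesssim m^{1-a/2}\sqrt{\ell/j}.$$
Since $\ell/j\ge m/k$, we obtain $\|Y(X)\|_*\ge c\,m^{1-2a}/\log m$.

On the other hand, (13) and Lemma 6(i) give
$$|\operatorname{tr}Y(X)|\le|\operatorname{tr}Y(X_0)|+\sqrt m\,\|Y(X-X_0)\|_F\lesssim m^{1-3a}.$$
Therefore $\operatorname{tr}Y(X)_-=\tfrac12(\|Y(X)\|_*-\operatorname{tr}Y(X))\ge c\,m^{1-2a}/\log m$. Dividing by $m$ gives (11). ∎

## Appendix E. Proof of Theorem 4

In this appendix, measures of sets of matrices are standard Gaussian measures. For a pair $G,G'$ of $m$-row matrices, $\bar G$ denotes their vertical stack. The bounds of Appendix B also hold with $2m$ rows. Lemmas 9 and 10 use only the degree bound in Assumption 1.

### E.1 An Approximate Witness

**Lemma 9.** *Suppose that $(1/4+\varepsilon/2)m^2\le q\le m^2$ and $\Delta\le m^{1-\gamma}$. Let $\mathcal A\subset\mathbb R^{m\times d}$ be Borel, of measure at least $\delta$. For large $m$, there are $G,G'\in\mathcal A$ and $X\in\mathcal L$ with*
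$$\bar GX\bar G^{\mathsf T}=\begin{pmatrix}P&\Theta\\\Theta^{\mathsf T}&-P'\end{pmatrix}+B, \tag{15}$$
*where $P,P'\succeq c\sqrt m\,I$, $\|\Theta\|\le2m^{1/2+a}$ and $\|B\|_F\lesssim m^{1-a/3}$.*

**Proof. Step 1: candidates.** Order the coordinates by decreasing $d_i$. Let $X^\uparrow$ be the upper triangular part of $X$ with its diagonal halved, so that $X=X^\uparrow+X^{\uparrow\mathsf T}$. Let $\mathcal L_0$ be the traceless subspace of $\mathcal L$.

Call $X\in\mathcal L_0$ a *candidate* if
$$\|X\|_F=1,\qquad\|\Lambda^{-1/2}X^\uparrow\|\le(\log m)/m .$$
Rows with $d_i=0$ are omitted here. Candidates satisfy $\|X\|\lesssim m^{-1/2-4a}$.

For a standard Gaussian $X\in\mathcal L$, the entries of $\Lambda^{-1/2}X^\uparrow$ are independent. Their variances sum to at most one in each row and, by the ordering, in each column. By (T3), the expected norm is $O(\sqrt{\log m})$. Jensen's inequality gives the same bound in $\mathcal L_0$. Hence a uniform unit element of $\mathcal L_0$ is a candidate with high probability.

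Fix an $m^{-2}$-net $T=-T$ of the candidates, with $\log|T|\lesssim m^2$.

**Step 2: any half of the candidates suffices.** Put $\kappa=\varepsilon/10$. Say that $X$ *serves* $G$ if at most $m^{1-a}/\kappa$ eigenvalues of $GXG^{\mathsf T}$ lie below $\kappa\sqrt m$. We claim:
$$\text{if }T=T_1\cup(-T_1),\text{ then with high probability some }X\in T_1\text{ serves }G. \tag{16}$$

Restrict $\Gamma$ to $\mathcal L_0$. Apply (T5) to its adjoint, over unit positive semidefinite matrices $M$. Together with (T2), this gives, with high probability,
$$\min_M\|\Gamma^*M\|_F\ge\sqrt{\dim\mathcal L_0}-m/2-o(m)\ge3\kappa m .$$
Then some $X$ in the unit ball of $\mathcal L_0$ has $\Gamma X\succeq2\kappa\sqrt m\,I$. Otherwise, convex separation would give a unit $M\succeq0$ with $\|\Gamma^*M\|_F\le2\kappa\sqrt m\operatorname{tr}M\le2\kappa m$.

Take the solution of least norm and normalize it. By rotation invariance its direction is uniform, so it is a candidate with high probability. Also $\|\Gamma\|\le Cm$ with high probability. Hence, with $H=-2\kappa\sqrt m\,I$, we have $\min_T\psi(H+Z(X))\le1$ with high probability.

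The minima over $T_1$ and $-T_1$ have the same law. So the minimum over $T_1$ is at most one with probability at least $1/3$. It is a $\sqrt2$-Lipschitz function of $\Gamma$, so its mean is $O(1)$. Lemma 7 with $b=4a$ yields
$$\mathbb E\min_{X\in T_1}\psi(H+Y(X))\lesssim m^{1-2a}.$$
This nonnegative minimum is thus at most $m^{1-a}$ with high probability. Since $Y(X)=GXG^{\mathsf T}$ on $\mathcal L_0$, (9) proves (16).

**Step 3: matrices that tolerate resampling.** By (T2), the set $\Omega=\{G:\|G\Lambda^{1/2}\|\le3m\}$ has measure $1-o(1)$. Replace $\mathcal A$ by $\mathcal A\cap\Omega$. Put
$$s=\lfloor m^{1-0.9a}\rfloor,\qquad r=m^{1-a/3}.$$
Let $\mathcal Q$ be an $m^{-3}$-net, in operator norm, of the projectors of rank $m-s$ on $\mathbb R^m$. We may take $\log|\mathcal Q|\lesssim ms$, so that $\log|\mathcal Q|=o(r^2)$.

Let $G^\circ$ be an independent Gaussian matrix. Call $G\in\Omega$ *robust* if, for every $Q\in\mathcal Q$,
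$$\mathbb P_{G^\circ}\big(\operatorname{dist}_F(QG+(I-Q)G^\circ,\ \mathcal A)<r\big)\ge0.9 .$$
For fixed $Q$ and Gaussian $G$, the resampled matrix is standard Gaussian. By (T2), its distance from $\mathcal A$ is at least $r$ with probability at most $e^{-r^2/4}$. Markov's inequality and a union bound over $\mathcal Q$ show that $G$ is robust with high probability.

**Step 4: opposite signs.** Let $T_1$ consist of those $X\in T$ for which the robust matrices served by $X$ have measure less than $1/(10|T|)$. The probability that some member of $T_1$ serves $G$ is at most $1/10+o(1)$. By (16), there is an $X\in T$ such that neither $X$ nor $-X$ lies in $T_1$.

Consider the robust pairs $(G_1,G_1')$ for which $X$ serves $G_1$ and $-X$ serves $G_1'$. They have product measure at least $(10|T|)^{-2}$. Apply (7) to $X$ and $X^2$ with $u=Cm^2\log m$. One of these pairs must satisfy
$$\|\bar G_1X\bar G_1^{\mathsf T}\|_*\lesssim m^{3/2},\qquad\|\bar G_1X^2\bar G_1^{\mathsf T}-I\|_*\lesssim m^{1-4a}. \tag{17}$$

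Collect the following vectors in $\mathbb R^m$:

- eigenvectors of $G_1XG_1^{\mathsf T}$ and $-G_1'XG_1'^{\mathsf T}$ with eigenvalue below $\kappa\sqrt m$;
- left singular vectors of $G_1XG_1'^{\mathsf T}$ with singular value above $m^{1/2+a}$;
- eigenvectors of $G_1X^2G_1^{\mathsf T}$ and $G_1'X^2G_1'^{\mathsf T}$ with eigenvalue above $2$.

Their number is $\lesssim m^{1-a}$, so they lie in an $s$-dimensional subspace. Choose $Q\in\mathcal Q$ within $m^{-3}$ of the projector onto its orthogonal complement. By (17), all the listed matrices have norm at most $m^2$. With $\bar Q=\operatorname{diag}(Q,Q)$, it follows that $\|\bar Q\bar G_1X\|\le C$ and
$$\bar Q\bar G_1X\bar G_1^{\mathsf T}\bar Q=\begin{pmatrix}P_0&\Theta\\\Theta^{\mathsf T}&-P_0'\end{pmatrix},\qquad P_0,P_0'\succeq\tfrac\kappa2\sqrt m\,Q,\qquad\|\Theta\|\le2m^{1/2+a}. \tag{18}$$

**Step 5: returning to $\mathcal A$.** Resample $(I-Q)G_1$ and $(I-Q)G_1'$ independently, and call the results $G_2,G_2'$. Using $\operatorname{tr}X=0$, $\|X\|_F=1$ and $\|\bar Q\bar G_1X\|\le C$, we get
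$$\mathbb E\|\bar G_2X\bar G_2^{\mathsf T}-\bar Q\bar G_1X\bar G_1^{\mathsf T}\bar Q\|_F^2\le Csm .$$
By (T2), also $\mathbb E\|\bar G_2X\|\le C$ and $\mathbb E\|\bar G_2\Lambda^{1/2}\|\le Cm$.

By robustness and Markov's inequality, some outcome satisfies these three bounds with larger constants and has both $G_2$ and $G_2'$ within distance $r$ of $\mathcal A$. So there are $G,G'\in\mathcal A$ with $\bar G=\bar G_2+\Xi$ and $\|\Xi\|_F\le2r$.

Since $\mathcal A\subset\Omega$, we have $\|\Xi\Lambda^{1/2}\|\le Cm$. Since $X$ is a candidate, this gives $\|\Xi X^\uparrow\|\le C\log m$. Therefore
$$\|\bar GX\bar G^{\mathsf T}-\bar G_2X\bar G_2^{\mathsf T}\|_F\le2\|\Xi\|_F\big(\|\bar G_2X\|+\|\Xi X^\uparrow\|\big)\lesssim r .$$
Finally, add $\frac\kappa2\sqrt m(I-Q)$ to $P_0$ and $P_0'$ in (18). This costs $O(\sqrt{sm})=O(r)$ in Frobenius norm and gives (15). ∎

### E.2 Making the Signs Exact

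The error $B$ may still have a few large eigenvalues. We remove them with fresh coordinates, in the manner of the golfing scheme of Gross (2011).

**Lemma 10.** *Fix $B\in\mathbb S^{2m}$ and a bipartite graph with $q_1\in[cm^2,m^2]$ edges and degrees at most $\Delta\le m^{1-\gamma}$. Let $\bar G$ be standard Gaussian, with $2m$ rows and one column per vertex. With high probability, there is a symmetric $E$ supported on the edges such that $B'=B+\bar GE\bar G^{\mathsf T}$ satisfies*
$$\|B'\|_F\lesssim\|B\|_F,\qquad\|B'\|\lesssim m^{-1/2}\|B\|_F+m^{-\gamma/2}\|B\|.$$

**Proof.** Let $u_i$ and $v_j$ be the columns on the two sides. On each edge set $E_{ij}=E_{ji}=-u_i^{\mathsf T}Bv_j/(2q_1)$. In terms of the map $Y$ on this support, $B'=B-YY^*B/(2q_1)$. Lemma 6(i) gives the Frobenius bound.

Let $V_i$ have as columns the $v_j$ adjacent to $i$. Put $S=\sum_iV_iV_i^{\mathsf T}$ and $C_i=BV_iV_i^{\mathsf T}$. Then $-q_1B'$ is the symmetric part of
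$$\sum_i(u_iu_i^{\mathsf T}-I)C_i+B(S-q_1I). \tag{19}$$
By (8) and (T2), the following hold with high probability:
$$\|S-q_1I\|\le Cm^{3/2}\sqrt\Delta,\qquad\max_i\|V_i\|\le C\sqrt m,\qquad\beta:=\max_i\|BV_i\|\lesssim\|B\|_F+\sqrt\Delta\,\|B\|.$$

Condition on the $v_j$, and test the sum in (19) against unit vectors $x$ and $z$. The result is a centered Gaussian quadratic form. Its matrix has squared Frobenius norm
$$\sum_i\|C_iz\|^2\le\beta^2z^{\mathsf T}Sz\le C\beta^2m^2,$$
and operator norm at most $C\beta\sqrt m$. Use (T1) with $u=Cm$ and $1/4$-nets for $x$ and $z$. The sum then has operator norm at most $C\beta m^{3/2}$. Dividing (19) by $q_1$ finishes the proof. ∎

### E.3 Cancelling the Cross Term

The last lemma prescribes inner products between two large sets, in the spirit of Frankl & Rödl (1987).

**Lemma 11.** *Let $\mathcal A,\mathcal A'\subset\mathbb R^{m\times N}$ be Borel, each of measure at least $\delta$. Suppose that $m=o(N)$ and that $\Theta\in\mathbb R^{m\times m}$ has $\|\Theta\|=o(N)$. For large $m$, there are $H\in\mathcal A$ and $H'\in\mathcal A'$ with $HH'^{\mathsf T}=\Theta$.*

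**Proof.** Choose a constant $w$ with $(1-\delta)^w\le\delta/2$. Stack independent Gaussian $m\times N$ matrices $H_1,\dots,H_w$ into $V$. Let $S$ be the Gram matrix of the rows of one more independent copy. Put
$$H_\parallel=[\Theta\ \cdots\ \Theta](VV^{\mathsf T})^{-1}V .$$
With high probability, $S$ and $VV^{\mathsf T}$ both dominate $(N/2)I$. In that case the event $\mathcal E=\{S\succeq H_\parallel H_\parallel^{\mathsf T}\}$ holds.

Let $O$ be uniform among the $m\times N$ matrices whose rows are orthonormal and orthogonal to the rows of $V$. Define
$$H=H_\parallel+(S-H_\parallel H_\parallel^{\mathsf T})^{1/2}O\ \text{ on }\mathcal E,\qquad H=S^{1/2}O\ \text{ otherwise}.$$
In both cases $HH^{\mathsf T}=S$. The law of $H$ is also invariant under right multiplication by orthogonal matrices. These two properties determine the law, so $H$ is standard Gaussian.

On $\mathcal E$, we have $HH_i^{\mathsf T}=\Theta$ for every $i$. With probability at least $\delta-\delta/2-o(1)>0$, the event $\mathcal E$ holds, $H\in\mathcal A$, and some $H_i\in\mathcal A'$. ∎

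### E.4 Assembling the Witness

**Splitting the coordinates.** Delete pairs from $\mathcal S$, if necessary, until $(1/4+\varepsilon)m^2\le q\le m^2$. A witness on the smaller support still lies in the original $\mathcal L$.

Put $p=\lceil1/\gamma\rceil$. Independently assign each coordinate to one of $p+1$ reserve classes, each with a small constant probability, and otherwise to a main class. The number of pairs inside a class has variance at most $2q\Delta=o(m^4)$. So some assignment has at least $(1/4+\varepsilon/2)m^2$ pairs in the main class and at least $cm^2$ in each reserve class.

After an orthogonal change of its coordinates, each reserve class carries a bipartite graph with at least $cm^2$ edges and degrees at most $\Delta$, such that all symmetric matrices supported on the edges lie in $\mathcal L$. If at least half of its pairs are off-diagonal, take a maximum cut. Otherwise group the diagonal entries in twos and use
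$$e_ie_i^{\mathsf T}-e_je_j^{\mathsf T}=ff'^{\mathsf T}+f'f^{\mathsf T},\qquad f,f'=(e_i\pm e_j)/\sqrt2 .$$
These changes preserve Gaussian measure.

The last graph has a matching that covers $N\ge cm^2/\Delta\ge cm^{1+8a}$ vertices. On those vertices, its adjacency matrix $J$ satisfies $J^2=I$ and $\operatorname{tr}J=0$.

Write $G=(G_0,G_{\rm res},G_*)$, where $G_0$ holds the main columns, $G_*$ the $N$ matched columns, and $G_{\rm res}$ all others. Let $\mathcal F$ be the set of $G$ whose row space lies in the given family. It has measure at least $\delta$.

**The main columns.** The matrices $G_0$ whose section of $\mathcal F$ has measure at least $\delta/2$ form a set of measure at least $\delta/2$. Lemma 9 gives two of them, $G_0$ and $G_0'$, together with a matrix $X$ satisfying (15).

**The reserve columns.** Draw $G_{\rm res}$ and $G_{\rm res}'$ independently. Apply Lemma 10 on the first $p$ reserve classes in turn, adding each correction to $X$. With high probability, the final error has operator norm
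$$\lesssim(m^{-1/2}+m^{-p\gamma/2})\|B\|_F\lesssim m^{1/2-a/3}.$$
With probability at least $\delta^2/16$, both remaining sections of $\mathcal F$ have measure at least $\delta/4$. Fix an outcome with both properties. After absorbing the error, (15) holds with
$$B=0,\qquad P,P'\succeq c\sqrt m\,I,\qquad\|\Theta\|\le3m^{1/2+a}.$$

**The matched columns.** Add $\lambda J$ to $X$, where $\lambda=m^{-a}/\sqrt N$. By (8), with high probability $\lambda\|G_*JG_*^{\mathsf T}\|\le Cm^{1/2-a}$. Restrict both sections to this event. They keep measure at least $\delta/5$, and the two diagonal blocks keep their strict signs.

Now $\|\Theta/\lambda\|\le Cm^{-2a}N=o(N)$, and right multiplication by $J$ preserves Gaussian measure. Lemma 11 therefore gives $G_*$ and $G_*'$ in the two sections with
$$G_*JG_*'^{\mathsf T}=-\Theta/\lambda .$$
The cross block now vanishes. The completed matrices $G,G'\in\mathcal F$ and $X\in\mathcal L$ satisfy (1), and Lemma 1 proves Theorem 4. ∎
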